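# On the Boundary of Polynomial Solvability of Quadratic Euclidean Clustering with Given Centers on Lines and Space Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the partition of a finite set of points into non-empty clusters with the least total squared distance to the cluster centers, where $J$ centers are given and $K$ centers are centroids. Kel'manov and Khandeev solved this problem in polynomial time on a line. Let the points lie instead on a fixed curve, composed of finitely many rationally parametrized arcs, that either is not contained in a plane or consists of whole lines. We prove that the problem is polynomially solvable if the curve is covered by finitely many concurrent or parallel lines, and strongly NP-hard otherwise. We also treat ordinary *K-Means* on lines that are part of the input. It is polynomially solvable on two lines, and strongly NP-hard on three lines in $\mathbb R^3$ and on four lines in the plane.

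**Keywords:** Minimum sum-of-squares clustering · Given centers · Space curves · Complexity dichotomy · Strong NP-hardness

## 1 Introduction

This paper concerns sum-of-squares clustering, with some centers known in advance, of points that lie on a one-dimensional subset of Euclidean space. We ask which property of the line makes the problem tractable. The question matters for data that depend on a single parameter, such as samples along trajectories or survey lines.

It turns out that dimension one is not enough. Among the curves described in the abstract, the tractable ones are exactly those covered by a finite pencil of lines, unless P = NP. In particular, the problem is hard on any two skew lines, although ordinary *K-Means* is polynomially solvable there.

Section 2 states the problem, the earlier work and our results. Section 3 describes the structure of optimal solutions, and Sect. 4 derives the algorithms. The dichotomy is proved in Sect. 5. Section 6 contains the hardness results for *K-Means*.

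## 2 Problem Formulation, Known Results and Closest Problems

For a finite non-empty $\mathcal C\subset\mathbb R^d$, let $\overline y(\mathcal C)$ be its centroid and let $f(\mathcal C)=\sum_{y\in\mathcal C}\|y-\overline y(\mathcal C)\|^2$.

**Problem 1** (*K-Means and Given J-Centers* [1]). *Given* a set $\mathcal Y\subset\mathbb Q^d$ of $N$ distinct points, points $c_1,\dots,c_J\in\mathbb Q^d$, and a positive integer $K\le N-J$. *Find* a partition of $\mathcal Y$ into non-empty clusters $\mathcal C_1,\dots,\mathcal C_K,\mathcal D_1,\dots,\mathcal D_J$ minimizing
$$F=\sum_{k=1}^K f(\mathcal C_k)+\sum_{j=1}^J\sum_{y\in\mathcal D_j}\|y-c_j\|^2 .$$

Both $K$ and $J$ are part of the input. We allow $J=0$, which gives *K-Means*. Strong NP-hardness means NP-hardness for instances with polynomially bounded numerators and denominators.

In unbounded dimension, Problem 1 is NP-hard already for $K=J=1$ [2], and *K-Means* for $K=2$ [3]. *K-Means* is NP-hard in the plane [4] and can be solved in $N^{\mathcal O(Kd)}$ time [5]. Bai, Fomin and Xu [6] recently improved this bound in the plane and proved W[1]-hardness with respect to $K$ for $d\ge3$. On a line, *K-Means* is solved by dynamic programming [7], now in $\mathcal O(N\log N)$ time [8]. Kel'manov and Khandeev [1] solved Problem 1 on a line in $\mathcal O(KJN^2)$ time.

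A *rational arc* is the image of a non-degenerate interval, bounded or not, under a non-constant map whose coordinates are rational functions over $\mathbb Q$ without poles on that interval. A *curve* is a finite union of rational arcs. Examples are unions of rational lines, polygonal lines and splines with rational data. A *pencil* is a set of lines that have a common point or are all parallel. Problem 1 *on* a curve $X$ is its restriction to $\mathcal Y\subset X$. The centers may lie anywhere in $\mathbb R^d$.

Our main result (Theorem 5) concerns a fixed curve $X$ that is non-planar or is a union of whole lines. Problem 1 on $X$ is polynomially solvable if a finite pencil covers $X$, and strongly NP-hard otherwise. The hardness proofs use the requirement that the clusters $\mathcal D_j$ be non-empty. For *K-Means* on lines given in the input, Theorems 2 and 6 place the boundary between two and three lines in every dimension $d\ge3$.

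Several ingredients come from earlier work. Our recurrence extends that of [1], and a similar sweep over parallel lines is known for the traveling salesman problem [9]. We use the connection between constrained least-squares assignments and power diagrams [10], and a version of Hartigan's transfer rule [11]. Encoding a graph by points on a curve and centers of spheres touching it is an idea of Cohen-Addad et al. [12], who applied it to the moment curve with a finite set of candidate centers. Our *K-Means* gadgets combine heavy and light points, in the spirit of [4].

## 3 Auxiliary Statements: Optimal Solutions on a Pencil and on Two Lines

Let $\mathcal Y$ lie on lines $L_1,\dots,L_m$. A *segment* is a set of consecutive points of $\mathcal Y$ on one of these lines. Given an ordering of the clusters, we describe each prefix by a pair $(S,I)$. Here $S$ is the union of the clusters in the prefix, and $I$ is the set of indices of the given centers that they use.

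Choose a direction vector $v_a$ of $L_a$ whose first non-zero coordinate is positive. Let $\prec_a$ order the indices $1,\dots,J$ by the value of $\langle c_j,v_a\rangle$, with ties broken by index.

**Lemma 1.** *If $L_1,\dots,L_m$ form a pencil, then some optimal solution of Problem 1 has an ordering with the following property. In every prefix, $S$ is a union of at most $m$ segments, and $I=I_1\cap\dots\cap I_m$, where $I_a$ is a possibly empty interval of $\prec_a$.*

*Proof.* Let $z_1,\dots,z_{J+K}$ be the centers of an optimal solution, with $z_j=c_j$ for $j\le J$. Choose $g$ with $\langle g,v_a\rangle>0$ for all $a$, and put $\tilde z_i=z_i+\varepsilon ig$. For small $\varepsilon>0$ and each $a$, the numbers $\langle\tilde z_i,v_a\rangle$ are distinct and induce the order $\prec_a$ on $1,\dots,J$.

Take a cheapest assignment of $\mathcal Y$ to the centers $\tilde z_i$ in which every center receives a point. There are finitely many assignments. Hence for small $\varepsilon$ this one is also cheapest for the centers $z_i$, and so it is optimal in Problem 1.

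The assignment solves a transportation problem. By linear programming duality, there are numbers $b_i$ such that each $y\in\mathcal Y$ is assigned to an index minimizing
$$\ell_i(y)=b_i-2\langle\tilde z_i,y\rangle .$$
Therefore $\langle\tilde z_i,v_a\rangle$ increases whenever the cluster changes along $L_a$ in the direction $v_a$. If the lines are parallel, ordering the clusters by this value proves the lemma.

Otherwise, place the origin at the common point and order the clusters by $b_i$. If the origin belongs to $\mathcal Y$, its cluster has the least $b_i$, and we put it first.

Let $v=\pm v_a$ and $0<s<s'$. Suppose that $sv$ and $s'v$ lie in different clusters $i$ and $i'$, respectively. Then $\ell_i-\ell_{i'}$ strictly increases along this ray and is non-positive at $sv$. Hence $b_i<b_{i'}$. It follows that a prefix meets each line in at most one segment.

For $I\ne\emptyset$, let $I_a$ be the smallest interval of $\prec_a$ containing $I$. If $j\notin I$, then $\mathcal D_j$ contains a point $sv$ with $s>0$ and $v=\pm v_a$ for some $a$. For every $i\in I$ we have $\ell_j(sv)\le\ell_i(sv)$ and $b_j\ge b_i$. Thus $\langle\tilde z_j,v\rangle>\langle\tilde z_i,v\rangle$, since equality is excluded. So $j\notin I_a$. ∎

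The next two lemmas concern an optimal partition for *K-Means*. We write $z_A=\overline y(A)$.

**Lemma 2.** *Let $A\ne B$ be clusters. Let $P$ be a non-empty proper subset of $A$, and put $p=\overline y(P)$, $p'=\overline y(A\setminus P)$ and $\beta=|P|/|A|$. Then*
$$\|p-z_B\|^2-\|p-z_A\|^2\ge\beta(1-\beta)\|p-p'\|^2 .$$
*Moreover, every point is strictly closer to the centroid of its own cluster than to any other centroid.*

*Proof.* We have
$$f(A)=f(P)+f(A\setminus P)+|P|(1-\beta)\|p-p'\|^2,$$
$$f(B\cup P)\le f(B)+f(P)+|P|\,\|p-z_B\|^2 .$$
Moving $P$ to $B$ cannot lower the cost, so $\|p-z_B\|^2\ge(1-\beta)\|p-p'\|^2$. Subtracting $\|p-z_A\|^2=(1-\beta)^2\|p-p'\|^2$ gives the inequality.

With $P=\{y\}$, it gives the second assertion for every $y\in A$ other than $z_A$. This rules out $z_A=z_B$, since some point of $A\cup B$ would differ from the common centroid. So the assertion also holds for $y=z_A$. ∎

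**Lemma 3.** *If $\mathcal Y$ lies on two skew lines, the clusters of an optimal K-Means partition can be ordered so that every prefix is a union of at most 112 segments.*

*Proof.* Write $L_a=\{o_a+sv_a\}$, where $v_1,v_2$ are now unit vectors and $o_1o_2$ is the common perpendicular. Put $h=\|o_1-o_2\|$, $\chi=\langle v_1,v_2\rangle$ and $\sigma=\sqrt{1-\chi^2}$. Order the clusters by
$$\Phi(A)=\min\{\Phi_1(A),\Phi_2(A)\},\qquad \Phi_a(A)=\|z_A-o_a\|^2 .$$
Fix a non-empty prefix, call its clusters *selected*, and let $\tau$ be their largest value of $\Phi$.

By Lemma 2, a cluster $A$ that meets $L_1$ does so in a segment. Let $o_1+s_Av_1$ be the centroid of this segment, and let $\beta_A$ be the fraction of $A$ that it contains. Let $E_A$ be the right-hand side in Lemma 2 for $P=A\cap L_1$, with $E_A=0$ if $\beta_A=1$. Put
$$x_A=\langle z_A-o_1,v_1\rangle,\quad x'_A=\langle z_A-o_2,v_2\rangle,\quad d_A=\operatorname{dist}(z_A,L_1).$$
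Writing $z_A$ as a convex combination of the centroids of its two parts, we get
$$\Phi_1(A)-\Phi_2(A)=(1-2\beta_A)h^2,\qquad x_A=\chi x'_A+\sigma^2\beta_As_A. \tag{1}$$
The squared distance from $o_1+s_Av_1$ to $L_2$ is $h^2+\sigma^2s_A^2$, so
$$E_A\ge\beta_A(1-\beta_A)(h^2+\sigma^2s_A^2). \tag{2}$$
Call $A$ *native* if $\beta_A\ge1/2$ and *foreign* otherwise. A native cluster has $\Phi=\Phi_1$ and $d_A^2\le E_A$. A foreign cluster has $\Phi=\Phi_2$ and $d_A\ge(1-\beta_A)h>h/2$.

Let $s_A<s_B$. At $y=o_1+sv_1$ we have
$$\|y-z_B\|^2-\|y-z_A\|^2=\Phi_1(B)-\Phi_1(A)-2s(x_B-x_A).$$
By Lemma 2, this is positive and at least $E_A$ at $s_A$. It is negative and at most $-E_B$ at $s_B$. Hence $x_B>x_A$, and
$$\Phi_1(B)-\Phi_1(A)\ge E_A+2s_A(x_B-x_A), \tag{3}$$
$$2(s_B-s_A)(x_B-x_A)\ge E_A+E_B. \tag{4}$$
Also, $\Phi_1$ strictly increases with $|s_A|$ on each side of $o_1$. The corresponding statements hold on $L_2$.

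Consider the clusters with $s_A\ge0$, in their order along $L_1$. By symmetry among the four half-lines, it suffices to show that the selected ones form at most 28 runs.

Clusters with $\Phi_1<\tau$ are selected and form an initial run. By (1), clusters with $\Phi_1>\tau+h^2$ are not selected. Delete the first and the last of the remaining clusters, and call the resulting sequence $\mathcal W$. No native cluster of $\mathcal W$ is selected, and (3) gives
$$\sum_{A\in\mathcal W}E_A\le h^2. \tag{5}$$

*Step 1. The foreign clusters form at most 19 runs in $\mathcal W$.* Suppose that a run containing $B$ is bounded by native clusters $A,C\in\mathcal W$, with $A$ first. Write $x_B=\lambda x_A+(1-\lambda)x_C$. A point of $B\cap L_1$ is closer to $z_B$ than to $z_A$ and $z_C$. Averaging the two inequalities for squared distances gives
$$h^2/4<d_B^2<\lambda d_A^2+(1-\lambda)d_C^2+\lambda(1-\lambda)(x_C-x_A)^2 .$$
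So either $\max\{E_A,E_C\}>h^2/8$ or $x_C-x_A>h/\sqrt2$.

By (5), the first alternative holds for at most 14 runs. For native $A\in\mathcal W$ we have $x_A^2=\Phi_1(A)-d_A^2\in[\tau-h^2,\tau+h^2]$. Thus $|x_A|$ ranges over an interval of length at most $\sqrt2h$. The intervals $[x_A,x_C]$ of different runs have disjoint interiors. So the second alternative holds at most once on each side of zero and once across zero. Adding the two possible end runs gives 19.

*Step 2. In the subsequence of foreign clusters, the selected ones form at most 7 runs.* First take foreign $A,B$ with $0\le s_A<s_B\le h/(2\sigma)$. By (2), $E_B>\beta_Bh^2/2\ge2\beta_B\sigma^2s_B^2$. Then (4) gives $x_B-x_A>\sigma^2\beta_Bs_B$, and (1) gives $\chi(x'_B-x'_A)>0$. So these clusters occur along $L_2$ in the same or in the reverse order. Consequently $\Phi_2$ first decreases and then increases on them, and the selected ones form at most one run.

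Now take consecutive foreign $A,B$ with $s_A>h/(2\sigma)$ and $\Phi_2(B)\le\Phi_2(A)$. By (1)–(4),
$$\frac{\beta_A}{2}(h^2+\sigma^2s_A^2)\frac{s_B}{s_B-s_A}\le\Phi_1(B)-\Phi_1(A)<2\beta_Ah^2 .$$
Hence $s_A<2h/\sigma$ and $s_B>4s_A/3$. Since $(4/3)^5>4$, there are at most five such pairs. The rest of the subsequence therefore splits into at most six pieces on which $\Phi_2$ strictly increases. Each piece contributes at most one run.

By Steps 1 and 2, the selected clusters form at most $7+18$ runs in $\mathcal W$. The initial run and the two deleted clusters add at most three. ∎

## 4 Polynomially Solvable Cases

**Theorem 1.** *If $\mathcal Y$ lies on $m$ given lines of a pencil in $\mathbb R^d$, then Problem 1 can be solved in time $N^{\mathcal O(m)}$ times a polynomial in the input length.*

**Theorem 2.** *K-Means for points on two lines can be solved in polynomial time, even when the lines and the dimension are part of the input.*

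*Proof of Theorems 1 and 2.* For a pencil, let $\mathcal P$ consist of all pairs $(S,I)$ of the form described in Lemma 1. There are $N^{\mathcal O(m)}$ of them, since $J<N$. Two lines that do not form a pencil are skew. In that case let $\mathcal P$ consist of the $N^{\mathcal O(1)}$ pairs $(S,\emptyset)$ in which $S$ is a union of at most 112 segments.

Put $F_0(\emptyset,\emptyset)=0$ and $F_{-1}\equiv+\infty$. For all other $0\le k\le K$ and $(S,I)\in\mathcal P$, compute in order of increasing $|S|$
$$F_k(S,I)=\min\Big\{\min_{S'}\big(F_{k-1}(S',I)+f(S\setminus S')\big),\ \min_{S',\,j\in I}\Big(F_k(S',I\setminus\{j\})+\sum_{y\in S\setminus S'}\|y-c_j\|^2\Big)\Big\}.$$
Here $S'\subsetneq S$, only pairs from $\mathcal P$ are used, and an empty minimum is $+\infty$.

Every finite value is the cost of a partition of $S$ into $k$ non-empty clusters with centroids and non-empty clusters $\mathcal D_j$, $j\in I$. By Lemma 1 or Lemma 3, all prefixes of some optimal solution belong to $\mathcal P$. Hence $F_K(\mathcal Y,\{1,\dots,J\})$ is the optimum, and backtracking recovers a solution. Each value is a sum of at most $N$ cluster costs, so it has polynomial bit length. ∎

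## 5 NP-Hard Cases and the Dichotomy for Problem 1

In *Hitting Set*, we are given a family $\mathcal E$ of non-empty subsets (edges) of a set $V$ (vertices) and an integer $k$. The question is whether some set of at most $k$ vertices meets every edge. The problem is NP-hard, and W[2]-hard with respect to $k$ [13]. We may assume that $1\le k\le|\mathcal E|$ and that every vertex lies in an edge. *Vertex Cover* is the case of two-element edges.

The *triangular grid* has the integer pairs $(i,j)$ with $i\equiv j\pmod2$ as vertices, and $i$ is called the row. Its *horizontal* edges join $(i,j)$ to $(i,j+2)$. Its *slanted* edges join $(i,j)$ to $(i+1,j\pm1)$. A subgraph is *one-sided* if no vertex has neighbors both in the next row and in the previous row.

**Lemma 4.** *Vertex Cover is NP-hard for one-sided subgraphs of the triangular grid with $1\le i,j\le n$, where $n\ge2$ is given in unary.*

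*Proof.* Vertex Cover is NP-hard for planar graphs of maximum degree three [14]. Such a graph can be drawn in polynomial time on a square grid of polynomial size, with edges as internally disjoint grid paths [15]. After refining the grid and adding small detours, we may assume that every path passes straight and vertically through one of its interior points.

To the square-grid point in row $i$ and column $j$, associate the vertices
$$r_{ij}=(i,6j+3i-2),\quad p_{ij}=(i,6j+3i),\quad q_{ij}=(i,6j+3i+2).$$
Replace each horizontal unit edge of the drawing by the path $q_{i,j-1}r_{ij}p_{ij}$, and each vertical one by the edge $q_{i-1,j}p_{ij}$. Add the edge $p_{ij}q_{ij}$ whenever both of its ends are used. Since degrees are at most three, this gives a one-sided subdivision of the original graph.

At a straight vertical passage, $r_{ij}$ is unused. Replacing $q_{i-1,j}p_{ij}$ by $q_{i-1,j}r_{ij}p_{ij}$ keeps the graph one-sided and changes the parity of one path. So we can subdivide every original edge an even number of times. Subdividing an edge twice raises the vertex cover number by exactly one. ∎

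We now encode Hitting Set in Problem 1. Consider finitely many *locations* $a\in\mathbb R^d$ with weights $\omega(a)\ge0$, and put $\pi(c,a)=\|c-a\|^2+\omega(a)$. The weights are used only in the analysis. Fix $\varepsilon>0$. A center $c$ is *tied* to two locations if $\pi(c,\cdot)$ has the same value $u_c\ge\varepsilon$ at both and is at least $u_c+\varepsilon$ at all other locations.

A *representation* of $(V,\mathcal E)$ with *margin* $\varepsilon$ has a location $a_v$ of weight zero for every vertex $v$. For every edge $e$ it has one of the following:

- (i) if $e=\{u,v\}$, a single center tied to $a_u$ and $a_v$;
- (ii) a further location $a_e$ of weight at least $\varepsilon$ and, for each $v\in e$, a center tied to $a_v$ and $a_e$.

Squared distances between locations must be at least $2\varepsilon$.

**Lemma 5.** *Given a representation, place $\deg v$ coincident points at each $a_v$ and one point at each $a_e$. Take its centers as the given centers, and put $K=k$ and $T=\sum_cu_c-\sum_y\omega(y)$. Then $\min F=T$ if there is a hitting set of size at most $k$, and $\min F\ge T+\varepsilon$ otherwise.*

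*Proof.* For every feasible partition,
$$F-T=\sum_{i=1}^K\Big(f(\mathcal C_i)+\sum_{y\in\mathcal C_i}\omega(y)\Big)+\sum_{j=1}^J\Big(\sum_{y\in\mathcal D_j}\pi(c_j,y)-u_{c_j}\Big).$$
Each bracket is either zero or at least $\varepsilon$. All of them vanish exactly when every $\mathcal C_i$ lies at a single location $a_v$ and every $\mathcal D_j$ is a single point at a location tied to $c_j$.

In such a partition, the centers of an edge $e$ take one point from each vertex of $e$ except one, which we call $t(e)$. In case (ii) this holds because exactly one of these centers must take the point at $a_e$. The number of points left at $a_v$ is $|t^{-1}(v)|$. So $t(\mathcal E)$ is a hitting set of size at most $k$.

Conversely, choose each $t(e)$ in a hitting set of size at most $k$, and assign points to the given centers accordingly. The $|\mathcal E|\ge k$ remaining points occupy at most $k$ locations. They can be split into exactly $k$ clusters of cost zero. ∎

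*Remark 1 (distinct rational points).* In the constructions below, all locations and centers have norm at most some $M\ge1$, and $M$ and $1/\varepsilon$ are polynomially bounded. We may assume $\varepsilon\le1$. Moving all points and centers by at most $\eta=\varepsilon/(60NM)$ changes each of the $N$ terms of $F$ by at most $12M\eta$. Thus $F$ changes by at most $\varepsilon/5$.

We may therefore round the centers and replace the data by distinct nearby points of the same arcs, taking parameter values with polynomially bounded denominators. Any rational within $\varepsilon/5$ of $T+\varepsilon/2$ separates the two cases of Lemma 5. The arcs are fixed, so all numerators and denominators are polynomially bounded.

**Theorem 3.** *If a fixed curve has two skew tangent lines, then Problem 1 on it is strongly NP-hard, and W[2]-hard with respect to $K$.*

*Proof.* Let $\gamma(s)$ and $\zeta(t)$ parametrize the curve near the two points of tangency. Skewness is an open condition, so we may take both parameter values to be rational and interior, and shift them to zero. Then
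$$\dot\gamma(0),\quad \dot\zeta(0),\quad \zeta(0)-\gamma(0)\quad\text{are linearly independent.} \tag{6}$$

The vector $\zeta(t)-\gamma(0)$ cannot lie in the span of $\dot\gamma(0)$ and $\ddot\gamma(0)$ for all small rational $t$. Otherwise this span would contain all three vectors in (6). After another small shift of $t$, there is thus a rational vector $w$ orthogonal to $\dot\gamma(0)$ and $\ddot\gamma(0)$ with $\langle w,\zeta(0)-\gamma(0)\rangle>0$. Scale $w$ up until $c^0=\gamma(0)+w$ is strictly closer to $\zeta(0)$ than to $\gamma(0)$.

For a quadratic polynomial $\omega$, put
$$\varphi_c(s)=\|c-\gamma(s)\|^2,\qquad \psi_c(t)=\|c-\zeta(t)\|^2+\omega(t).$$
By the choice of $w$, we have $\varphi'_{c^0}(0)=0$ and $\varphi''_{c^0}(0)=2\|\dot\gamma(0)\|^2>0$. Choose the three coefficients of $\omega$ so that
$$\psi_{c^0}(0)=\varphi_{c^0}(0),\qquad\psi'_{c^0}(0)=0,\qquad\psi''_{c^0}(0)=1 .$$
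Then $\omega(0)>0$.

For given $s$ and $t$, the equations
$$\varphi'_c(s)=0,\qquad\psi'_c(t)=0,\qquad\varphi_c(s)=\psi_c(t) \tag{7}$$
are linear in $c$. Their coefficient vectors are proportional to $\dot\gamma(s)$, $\dot\zeta(t)$ and $\zeta(t)-\gamma(s)$. By (6), the solution $c(s,t)$ nearest to $c^0$ is a continuous rational function near $(0,0)$, and $c(0,0)=c^0$.

By continuity, there are rational constants $\rho,\kappa>0$ such that, for all $s,t\in[0,\rho]$, the functions $\varphi''_{c(s,t)}$, $\psi''_{c(s,t)}$ and $\omega$ are at least $\kappa$ throughout $[0,\rho]$. We also take $\rho$ so small that $\gamma$ and $\zeta$ are bi-Lipschitz on $[0,\rho]$ and have disjoint images there.

Given a Hitting Set instance, let $n=\max\{|V|,|\mathcal E|\}$. Number the vertices from 1, and likewise the edges. Put $a_v=\gamma(\rho v/n)$. Put $a_e=\zeta(\rho e/n)$, with weight $\omega(\rho e/n)$. For $v\in e$, use the center $c=c(\rho v/n,\rho e/n)$.

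By (7) and strong convexity, $\pi(c,a_v)=\pi(c,a_e)\ge\kappa$, and at every other location $\pi(c,\cdot)$ is larger by at least $\kappa\rho^2/(2n^2)$. This is a representation of type (ii) with margin $\Omega(n^{-2})$ in a bounded region. Lemma 5 and Remark 1 give a polynomial reduction with $K=k$. ∎

**Theorem 4.** *Problem 1 is strongly NP-hard on any three fixed coplanar rational lines that do not form a pencil.*

*Proof.* We wind the rows of the grid around the lines in a spiral. Define periodic sequences of points $P_i$ and unit vectors $v_i$ as follows.

- If the lines bound a triangle, the period is three. The $P_i$ are its vertices, and $v_i$ points from $P_{i-1}$ to $P_i$.
- If two lines are parallel and the third crosses them at $P$ and $Q$, the period is four. Take $(P_1,P_2,P_3,P_4)=(Q,Q,P,P)$. Let $v_1$ point from $P$ to $Q$, let $v_2$ be a direction of the parallel lines, and put $v_3=-v_1$, $v_4=-v_2$.

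In both cases $P_i+\mathbb Rv_i$ is one of the three lines. Also $P_i-P_{i-1}=l_iv_i$ with $l_i\ge0$, and the sum $\Lambda$ of the $l_i$ over a period is positive. The vectors $v_i,v_{i+1}$ are independent, and their closed convex cone contains none of the other directions.

Take a graph from Lemma 4. Put $\lambda=\Lambda/(2n)$, $R_0=Cn$ for a large constant $C$, and $R_i=R_{i-1}-l_i$. Place the vertex $(i,j)$ at
$$a_{(i,j)}=P_i+(R_i+\lambda j)v_i .$$
Then $a_{(i+1,j)}=P_i+(R_i+\lambda j)v_{i+1}$. Rows with the same direction are shifted by multiples of $\Lambda$, so locations with the same direction are at least $2\lambda$ apart. For large $C$, locations with different directions are $\Omega(Cn)$ apart.

For a horizontal edge, use the midpoint of its ends as the center. It is at distance $\lambda$ from both ends and at least $3\lambda$ from all other locations.

For a slanted edge $(i,j)(i+1,j')$, let $w_i$ be the vector in the span of $v_i,v_{i+1}$ with $\langle w_i,v_i\rangle=\langle w_i,v_{i+1}\rangle=1$. Use the center
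$$c=P_i+\big(R_i+\lambda(j+j')/2\big)w_i .$$
It has the same distance $r$ to the lines of rows $i$ and $i+1$. Its projections on these lines are at distance $\lambda/2$ from the ends of the edge. So its squared distance is $r^2+\lambda^2/4$ to both ends, and at least $r^2+9\lambda^2/4$ to all other locations with direction $v_i$ or $v_{i+1}$.

The distance from $c$ to a location with any direction $v$ is $Cn\|w_i-v\|+\mathcal O(n)$, where the error does not depend on $C$. The disk with center $w_i$ passing through $v_i$ lies in the cone of $v_i,v_{i+1}$. Hence $\|w_i-v\|>\|w_i-v_i\|$ for each remaining direction $v$. For large $C$, those locations are farther from $c$ than the ends of the edge by $\Omega(n)$.

We obtain a representation of type (i) with margin $\Omega(n^{-2})$ and coordinates $\mathcal O(n)$. It involves only finitely many fixed square roots, so it can be computed to the precision required in Remark 1. Lemma 5 completes the proof. ∎

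We can now prove the dichotomy.

**Theorem 5.** *Let $X\subset\mathbb R^d$ be a fixed finite union of rational arcs that either is not contained in a plane or is a union of whole lines. If a finite pencil covers $X$, then Problem 1 on $X$ is solvable in polynomial time. Otherwise it is strongly NP-hard and, for non-planar $X$, also W[2]-hard with respect to $K$.*

*Proof.* A rational arc with infinitely many points on a line lies in that line, and the line is then rational. So the first assertion follows from Theorem 1. Suppose that no finite pencil covers $X$.

If $X$ is a union of lines in a plane, then two of them cross and a third misses their common point. Theorem 4 applies.

Let $X$ be non-planar. By Theorem 3, it suffices to find two skew tangents at regular points of its arcs. Suppose there are none, and work in projective space. Two distinct tangents meet at a point $o$ and span a plane $\Pi$. Every other tangent meets both, so it passes through $o$ or lies in $\Pi$.

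Since $X$ is non-planar, some tangent passes through $o$ and does not lie in $\Pi$. It is skew to every line of $\Pi$ that misses $o$. Hence all tangents pass through $o$.

If $o$ is finite, then $\dot\gamma$ is parallel to $\gamma-o$ on each arc, so the direction of $\gamma-o$ is locally constant. If $o$ is at infinity, then $\dot\gamma$ is always parallel to one fixed vector. In both cases every arc lies in a line through $o$, which is a contradiction. ∎

## 6 NP-Hardness of K-Means on Three Lines

By Theorems 2 and 3, the hardness on two skew lines is due to the given centers. We now show that one more line suffices without them, provided that the lines may depend on the instance.

Let $(V,\mathcal E)$ be a graph with $\mathcal E\ne\emptyset$, and let $k\le|V|$. Suppose that each vertex $v$ has two *sites* with midpoint $a_v$, both at squared distance $\mu$ from $a_v$, where $\mu\in[1,2]$ does not depend on $v$. Suppose that each edge $e$ has a *probe* $y_e$ and a number $r_e$. We require:

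- (a) sites of different vertices are at least 6 apart;
- (b) for $v\in e$, the squared distance from $y_e$ to the nearer site of $v$ lies in $[r_e,\,r_e+1/(4|\mathcal E|)]$;
- (c) the squared distance from $y_e$ to any midpoint, or to any site of a vertex outside $e$, is at least $r_e+1$.

Let $\Delta$ bound the diameter of the set of sites and probes. Put $\eta=10^{-4}/|V|$, and let $W\ge10^4|\mathcal E|^2\Delta^2$. Replace each site by a *group* of $W$ points that lie within $\eta$ of the site and have it as their centroid. Let $\mathcal Y$ consist of the groups and the probes, all points being distinct. Let $Q$ be the sum of the values of $f$ on the groups. Put
$$K=|V|+k,\qquad T=Q+2\mu W(|V|-k)+\sum_er_e+\tfrac12 .$$

**Lemma 6.** *The optimal K-Means cost of $\mathcal Y$ is at most $T$ if and only if the graph has a vertex cover of size $k$.*

*Proof.* Given a cover, place centers at both sites of each of its vertices and at the midpoints of all other vertices. By (b), the cost is at most $T-1/4$.

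Conversely, suppose that an optimal partition costs at most $T$. Let $\rho_a$ be the distance from a site $a$ to the nearest centroid. The triangle inequality in $\ell_2$ gives
$$\Big(\sum_a\rho_a^2\Big)^{1/2}\le\sqrt{T/W}+\eta\sqrt{2|V|}.$$
Since $Q\le2|V|W\eta^2$ and $r_e\le\Delta^2$, the choices of $\eta$ and $W$ yield
$$\sum_a\rho_a^2\le2\mu(|V|-k)+0.01. \tag{8}$$

Partition the sites into $q\le K$ classes according to a nearest centroid. A class of $t$ sites has $f=2\mu(t-1)$ if it is a single site or the pair of sites of one vertex. Every other class has $f\ge2\mu(t-1)+1$. Indeed, $f$ is the sum of squared pairwise distances divided by $t$. So (a) gives $f\ge18$ for $t=2$ and $f\ge18(t-2)$ for $t\ge3$.

The terms $2\mu(t-1)$ sum to $2\mu(2|V|-q)$. By (8), $q=K$ and only the first two kinds of class occur. Thus exactly $k$ vertices have their sites in separate classes. Moreover, each centroid is within $0.1$ of the centroid $z^0$ of its class, which is a site or a midpoint. It follows that every point of a group is strictly nearest to the centroid of its own class. So each cluster consists of the groups of one class and some probes.

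For such a cluster $A$,
$$f(A)=\sum_{y\in A}\|y-z^0\|^2-\frac1{|A|}\Big\|\sum_{y\in A}(y-z^0)\Big\|^2 .$$
The groups contribute zero to the vector sum. Over all clusters, the subtracted terms therefore total at most $|\mathcal E|^2\Delta^2/W<1/4$. If the $k$ separated vertices missed an edge, then (b) and (c) would give a cost greater than $T+1/4$. So they form a vertex cover. ∎

**Theorem 6.** *K-Means is strongly NP-hard for points on three lines in $\mathbb R^3$, and for points on two horizontal and two vertical lines in $\mathbb R^2$. In both cases the lines are part of the input.*

*Proof.* Take a graph from Lemma 4. Put $b=8n$, $U=20n^2$ and $\mu=1+\theta^2$. Here $1/\theta$ is a polynomially bounded integer so large that $4\theta U\le\eta$ and $8\theta^2U^2\le1/(4|\mathcal E|)$. The numbers $bi+4j$ of different vertices $(i,j)$ differ by at least 8.

*Three lines in space.* Use the lines
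$$\gamma_\pm(u)=(u,\pm\theta u,\pm\theta),\qquad y(p)=\mu\Big(p+\frac b2,\ -\frac b{2\theta},\ \frac{b(2p+b)}{4\theta}\Big).$$
Expanding the squares gives
$$\|y(p)-\gamma_+(u)\|^2=R(p)+\mu(u-p)^2,\qquad\|y(p)-\gamma_-(u)\|^2=R(p)+\mu(u-p-b)^2, \tag{9}$$
where $R(p)=\|y(p)\|^2+\theta^2-\mu(p^2+bp+b^2/2)$.

Give the vertex $(i,j)$ the sites with parameters $bi+4j\pm1$. Place them on $\gamma_+$ if the vertex has a neighbor in row $i+1$, and on $\gamma_-$ otherwise. Condition (a) holds.

Consider a slanted edge $(i,j)(i+1,j')$. Since the graph is one-sided, its first end is on $\gamma_+$ and its second end is on $\gamma_-$. Take the probe $y(p)$ with $p=bi+2(j+j')$, and put $r_e=R(p)+\mu$. The squared difference in (9) equals 1 at the nearer site of each end. It is at least 4 at every midpoint and at least 25 at the sites of other vertices. So (b) and (c) hold.

For a horizontal edge, place the probe on $\gamma_+$, with first coordinate halfway between those of its ends, and put $r_e=9$. In the first coordinate, the probe differs by 3 from the two nearer sites, and by at least 4 from all midpoints and all other sites. The remaining coordinates contribute at most $8\theta^2U^2$ to any of these squared distances. So (b) and (c) hold again.

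Spread each group symmetrically about its site along its own line.

*Four lines in the plane.* For $\epsilon=\pm1$, put $t_\epsilon(u)=|u+\epsilon b/2|$, and let $\Gamma_\epsilon$ be the broken line formed by the points $(u,\epsilon\theta t_\epsilon(u))$. Give the slanted edges between rows $i$ and $i+1$ the sign $(-1)^i$. By one-sidedness, all slanted edges at a vertex have the same sign $\epsilon$; choose $\epsilon$ arbitrarily if there are none. Place the sites of $(i,j)$ on $\Gamma_\epsilon$ at the abscissas $(-1)^i(bi+4j)\pm1$. Both lie on the same arm of $\Gamma_\epsilon$, and (a) holds.

For a slanted edge $(i,j)(i+1,j')$ of sign $\epsilon$, put
$$p=bi+b/2+2(j+j'),\qquad y_e=(-\epsilon b/2,\ \epsilon\mu p/\theta),\qquad R=\mu^2p^2/\theta^2-\mu p^2 .$$
The squared distance from $y_e$ to the point of $\Gamma_\epsilon$ with abscissa $u$ is $R+\mu(t_\epsilon(u)-p)^2$. The midpoints of the two ends lie on different arms and have $|t_\epsilon-p|=2$. All other midpoints on $\Gamma_\epsilon$ have $|t_\epsilon-p|\ge6$. Points of $\Gamma_{-\epsilon}$ lie across the horizontal axis, at squared distance at least $R+\mu p^2\ge R+4\mu$. So (b) and (c) hold with $r_e=R+\mu$.

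Horizontal edges are treated as before, with their probes on the line of ordinate $\theta U$.

It remains to put the groups on the two lines of ordinates $\pm\theta U$. A site has ordinate $\theta t$ for an integer $t$ with $|t|<U$. Take $W$ divisible by $2U$. Put $W(U+t)/(2U)$ points on the upper line and $W(U-t)/(2U)$ on the lower line. On each line, spread them symmetrically within $\eta/2$ of the abscissa of the site. The group has the required centroid and lies within $\eta$ of it. Now $\mathcal Y$ lies on these two lines and the vertical lines of abscissas $\pm b/2$.

In both constructions, $\Delta$ and $W$ are polynomially bounded. With equal spacing inside the groups, all points are distinct, and their coordinates are polynomially bounded with a polynomially bounded common denominator. Lemmas 4 and 6 complete the proof. ∎

## 7 Conclusion

For fixed non-planar curves composed of rational arcs, and for fixed unions of rational lines, we have shown that Problem 1 is polynomially solvable on pencils and strongly NP-hard in all other cases. For *K-Means* on lines given in the input, the boundary lies between two and three lines in every dimension $d\ge3$.

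Three questions are not settled here. The first is the complexity of Problem 1 on the remaining planar curves, such as a circle. The second is the complexity of *K-Means* on three coplanar lines given in the input. The third is whether the large exponent in Theorem 2 can be reduced to a practical one.
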